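# Lower bounds for bandwidth selection at critical levels: kernel estimators of singular level sets and highest density regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study kernel plug-in estimators of density level sets and highest density regions when the gradient of the density vanishes on the target contour. The kernel is nonnegative and compactly supported, and the bandwidth matrix may be any one whose bias and variance scales decay polynomially. For smooth densities on $\mathbb R^d$ with a class of weighted homogeneous singularities, we find the exact order of the symmetric difference risk at every such matrix. For level sets this requires a nondegeneracy condition. The lower bound holds for the realized loss at all these matrices simultaneously, so it binds every selector that takes values among them. In the plane we determine the optimal rate and attain it from the data. The rate depends on how a chain of linear subspaces meets the positive semidefinite cone, and the margin exponent does not determine it. We also give a minimax bound for arbitrary estimators over $C^2$ neighborhoods.

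## 1 Introduction

The super-level sets of a density summarize where a distribution has its mass and how that mass divides into clusters. Their topology changes only at critical values of the density, so these levels matter in clustering and in topological data analysis. The existing theory of bandwidth selection for level sets excludes them.

Let $X_1,\dots,X_n$ be i.i.d. with density $f_0$ on $\mathbb R^d$, $d\ge2$. For $0<c<\|f_0\|_\infty$, put
$$\beta=\{f_0=c\},\qquad \mathcal L=\{f_0\ge c\},\qquad \tau=1-\int_{\mathcal L}f_0 .$$
The kernel density estimator with bandwidth matrix $H$ is
$$\hat f_H(x)=\frac1{n|H|^{1/2}}\sum_{i=1}^nK\{H^{-1/2}(x-X_i)\}.$$
In *level set* (LS) estimation $c$ is given, and $\mathcal L$ is estimated by $\{\hat f_H\ge c\}$. In *highest density region* (HDR) estimation $\tau$ is given, and the estimator is $\{\hat f_H\ge c_\tau(\hat f_H)\}$, where
$$c_\tau(f)=\inf\Big\{y>0:\int_{\{f\ge y\}}f\le1-\tau\Big\}.$$
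In both problems the loss is the $f_0$-probability of the symmetric difference between the estimator and $\mathcal L$.

Cadre (2006) and Mason and Polonik (2009) proved limit theorems for losses of this type. Samworth and Wand (2010) developed HDR bandwidth selection for $d=1$. Doss and Weng (2018) treated both problems for $d\ge2$, and Qiao (2020) treated the LS problem. When $\nabla f_0\ne0$ on $\beta$, their expansions give risk of order $n^{-2/(d+4)}$ at $H\asymp n^{-2/(d+4)}I$. Doss and Weng (2018, Section 5(B)) ask for a theory of bandwidth selection when the gradient vanishes.

Several upper bounds cover that case. For Morse densities, Chen (2019) bounds the LS error at a critical level by $O_P(\|\hat f_H-f_0\|_\infty^{d/(d+1)})$. The margin condition of Polonik (1995) requires $\{|f_0-c|\le u\}$ to have measure $O(u^\gamma)$. Under it, two derivatives give the rate $n^{-2\gamma/(d+4)}$; see Rigollet and Vert (2009), who also prove minimax lower bounds for a range of exponents. Ohn (2026) allows the margin $u\log(1/u)$ of a planar saddle in upper bounds for conformal HDRs, and proves lower bounds at regular levels. These results do not determine what the best bandwidth matrix achieves at a given singular contour.

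In this paper we answer that question, up to constants, for nonnegative compactly supported kernels and the singularities and bandwidths specified in Section 2. In the plane the singularities include all double points $y_1^2=y_2^q$, in any finite combination. Three conclusions follow.

- No selector in this bandwidth range retains the rate $n^{-2/(d+4)}$.
- The margin bound can be polynomially pessimistic. Consider a bivariate mixture of two normals at the level of a shoulder. The best rate is $n^{-5/18}$ among the bandwidths admitted by Doss and Weng. Over our larger range it is $n^{-2/7}$ for LS estimation and $n^{-5/17}$ for HDR estimation. The LS optimum requires a diverging condition number.
- Two densities with the same type of singularity, and hence the same margin exponent, can have different optimal exponents.

The bias deforms each singularity. Finitely many of its Taylor coefficients displace a disproportionate volume, and these coefficients are linear in $H$. A good bandwidth nearly annihilates them while keeping $|H|$ large. Cancelling the bias at a point through the choice of $H$ is an idea of Terrell and Scott (1992). Our lower bounds show exactly how much it can gain for sets.

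Section 2 gives the assumptions and the risk bounds. Section 3 solves the planar bandwidth problem, Section 4 gives examples, and Section 5 discusses what remains open. The main proofs are in Appendix A, and their lemmas are proved in Appendix B.

## 2 Asymptotic risk results

### 2.1 Notation

We write $e_{\rm LS}(H)$ and $e_{\rm HDR}(H)$ for the two losses. Lebesgue measure is $\lambda$, the $(d-1)$-dimensional Hausdorff measure is $\mathcal H$, and $\mu_f(A)=\int_Af$. For positive definite $H$, let
$$h=(\operatorname{tr}H)^{1/2},\qquad \sigma=(n|H|^{1/2})^{-1/2},\qquad b_H(x)=\tfrac12\mu_2(K)\operatorname{tr}\{H\nabla^2f_0(x)\}.$$
Fix $\alpha\in(0,1/(d+4))$, as small as desired, and put
$$\mathcal S_n=\{H\succ0:\ h^2+\sigma\le n^{-\alpha}\}.$$
Assumption H of Doss and Weng requires, among other things, a bounded condition number, $h^2=O(n^{-2/(d+4)})$ and $\sigma=o(h)$. Every sequence satisfying it lies in $\mathcal S_n$ for large $n$.

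For $u\ge0$ define
$$M_p(u)=u^{1/p}\quad(p>1),\qquad M_1(u)=u\log(e+1/u).$$
These functions are increasing and concave, and vanish at zero.

All statements are for large $n$. Constants, including those in $\lesssim$ and $\asymp$, may depend on $f_0,c,K,\alpha$, but not on $n$ or $H$. An event holds *with overwhelming probability* if it fails with probability $O(n^{-N})$ for every $N$.

### 2.2 Assumptions

**Assumption K.** The kernel $K$ is an even Lipschitz probability density supported in the unit ball, with $\int xx'K(x)\,dx=\mu_2(K)I$. No finite sum of translates of $K$ equals a positive constant on a set of positive measure.

The last condition rules out ties at the estimated HDR level. It holds for $K\propto(1-\|x\|^2)_+^m$, $m=1,2,\dots$, because such a sum is piecewise a nonconstant polynomial where it is positive.

**Assumption D1.** The density $f_0$ is infinitely differentiable, and its derivatives of orders $0,\dots,4$ are bounded.

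It follows that $f_0$ vanishes at infinity, that $\mathcal L$ is compact, and that $c_\tau(f_0)=c$.

**Assumption D2.** There are points $z_1,\dots,z_J\in\beta$, with $J\ge1$, such that the following hold.

1. For every neighborhood $U$ of $\{z_1,\dots,z_J\}$, $\lambda(\{|f_0-c|\le u\}\setminus U)=O(u)$ as $u\downarrow0$.
2. For each $j$ there is a smooth local diffeomorphism $\varphi_j$, with $\varphi_j(0)=z_j$, such that $f_0\circ\varphi_j-c$ is a polynomial $P_j$. This polynomial has no critical point other than $0$, and for some positive weights $w_j=(w_{j1},\dots,w_{jd})$,
$$P_j(s^{w_{j1}}y_1,\dots,s^{w_{jd}}y_d)=sP_j(y),\qquad s>0.$$
The sum $\gamma_j=\sum_iw_{ji}$ lies in $(1/2,1]$. If $\gamma_j<1$, then $\min_iw_{ji}<\gamma_j/2$.
3. Let $\mathcal A_j=\{a\in\mathbb N_0^d:a\cdot w_j\le1-\gamma_j\}$. No nonzero linear combination of the monomials $y^a$, $a\in\mathcal A_j$, vanishes on all of $\{P_j=0\}\setminus\{0\}$.

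Part 1 permits regular points and nondegenerate extrema on $\beta$. The last inequality in part 2 is automatic when $d\ge3$.

The basic planar example is the *double point of order $q\ge2$*, for which $P_j=\pm(y_1^2-y_2^q)$. Its weights are $(1/2,1/q)$, and the monomials in part 3 are $y_2^i$ with $0\le i\le q/2-1$. Parts 2 and 3 therefore hold. A saddle has $q=2$ and a cusp has $q=3$.

If $f_0$ is real analytic on $\mathbb R^2$, every critical point that has a nonzero Hessian and is not a local extremum is a double point. Indeed, the splitting lemma (Arnold, Gusein-Zade and Varchenko, 1985) gives analytic coordinates in which $f_0-c=\pm y_1^2+g(y_2)$. A change of sign forces $g\not\equiv0$, and reparametrizing $y_2$ gives the stated form.

Other admissible singularities are $y_1^3-y_2^4$ and, for $d\ge3$, $y_1^2-(y_2^2+\dots+y_d^2)^m$ with $m\ge d-1$.

The next condition is needed only for LS lower bounds.

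**Assumption L.** No nonzero positive semidefinite $A$ satisfies $\operatorname{tr}\{A\nabla^2f_0(x)\}=0$ at every regular point $x$ of $\beta$.

### 2.3 Risk bounds

Number the points so that $\gamma_1=\min_j\gamma_j$, and put $p_0=1/\gamma_1$. For $a\in\mathcal A_j$, define
$$B_{j,a}(H)=\frac{\partial^a(b_H\circ\varphi_j)(0)}{a!},\qquad p_{j,a}=\frac{1-a\cdot w_j}{\gamma_j}.$$
Each $B_{j,a}$ is a linear form on symmetric matrices, and $1\le p_{j,a}\le p_0<2$. At a double point of order $q$, the exponent of $y_2^i$ is $2(q-i)/(q+2)$. Let
$$r(H,t)=h^2+M_{p_0}(\sigma)+\sum_{j=1}^J\sum_{a\in\mathcal A_j}M_{p_{j,a}}\big(|B_{j,a}(H)-t\mathbf 1_{\{a=0\}}|\big),\tag{1}$$
and
$$r_{\rm LS}(H)=r(H,0),\qquad r_{\rm HDR}(H)=r\big(H,b_H(z_1)\big).$$

**Theorem 2.1.** *Let Assumptions K, D1 and D2 hold. Uniformly over $H\in\mathcal S_n$,*
$$\mathbb E\,e_{\rm HDR}(H)\asymp r_{\rm HDR}(H).$$
*Moreover, with overwhelming probability,*
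$$e_{\rm HDR}(H)\gtrsim r_{\rm HDR}(H)\quad\text{simultaneously for all }H\in\mathcal S_n .$$
*If Assumption L also holds, both statements are true with LS in place of HDR.*

The two formulas differ in one respect. The estimated HDR level absorbs the bias at the most singular point, whereas the LS estimator must remove that bias through $H$.

A *selector* is a measurable choice $\hat H\in\mathcal S_n$. In lower bounds it may depend on $f_0$ as well as on the sample. Put $m_0=\mathbf 1_{\{p_0=1\}}$.

**Corollary 2.1.** *In either problem, under the corresponding assumptions of Theorem 2.1, every selector has risk at least a constant multiple of*
$$\{n^{-2}(\log n)^{4m_0}\}^{1/(4p_0+d)},$$
*which is of larger order than $n^{-2/(d+4)}$.*

The next result covers arbitrary estimators. Let $\mathcal F_\delta$ consist of the smooth densities $f$ such that
$$\max_{|a|\le2}\|\partial^a(f-f_0)\|_\infty\le\delta,\qquad \lambda\{f\ge y\}=\lambda\{f_0\ge y\}\ \text{ for all }y>0.$$
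Every $f\in\mathcal F_\delta$ has $c_\tau(f)=c$, so the LS and HDR problems coincide on this class.

**Theorem 2.2.** *Let Assumption D1 hold, fix $\delta>0$, and put $\eta=n^{-1/(d+4)}$. There is a constant $C_0$ such that*
$$\inf_{\hat{\mathcal L}}\sup_{f\in\mathcal F_\delta}\mathbb E_f\,\mu_f\big(\hat{\mathcal L}\,\Delta\,\{f\ge c\}\big)\gtrsim\eta^2\int_{\beta\cap\{\|\nabla f_0\|\ge C_0\eta\}}\frac{d\mathcal H}{\|\nabla f_0\|}.$$
*If $d=2$, Assumption D2 holds and $z_1$ is a double point, the left side has exact order $M_{p_0}(n^{-1/3})$. The implied constants may depend on $\delta$.*

The expansions of Doss and Weng are integrals against $d\mathcal H/\|\nabla f_0\|$. By Theorem 2.2, if this measure is infinite on the regular part of $\beta$, no estimator attains their rate uniformly over a $C^2$ neighborhood of $f_0$.

## 3 Bandwidth selection in the plane

Let $d=2$ and fix one of the two problems. For LS estimation, set $\Lambda_{j,a}=B_{j,a}$. For HDR estimation, set $\Lambda_{j,a}=B_{j,a}-B_{1,0}\mathbf 1_{\{a=0\}}$. The subspaces
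$$\mathcal N(p)=\{A=A':\ \Lambda_{j,a}(A)=0\text{ whenever }p_{j,a}\ge p\}$$
shrink as $p$ decreases. Among the exponents $p_{j,a}$, define

- $p_1$ as the largest $p$ for which $\mathcal N(p)$ contains no positive definite matrix;
- $p_2$ as the largest $p$ for which $\mathcal N(p)$ contains no nonzero positive semidefinite matrix.

For $i=1,2$, put $m_i=\mathbf 1_{\{p_i=1\}}$. If no exponent qualifies for $p_i$, use instead the *default* $(p_i,m_i)=(1,0)$. Finally, let $\omega_i(r)=r^{p_i}\{\log(1/r)\}^{-m_i}$ for $i=0,1,2$, and
$$r_n=\left\{\frac{(\log n)^{4m_0+m_1+m_2}}{n^2}\right\}^{1/(4p_0+p_1+p_2)}.\tag{2}$$

**Theorem 3.1.** *Let $d=2$ and let Assumptions K, D1 and D2 hold. For LS estimation, let Assumption L hold as well. Write $e(H)$ for the loss.*

1. *With overwhelming probability, $\inf_{H\in\mathcal S_n}e(H)\gtrsim r_n$. Hence every selector has risk $\gtrsim r_n$.*
2. *Some deterministic sequence $H_n\in\mathcal S_n$ has risk $O(r_n)$. Every such sequence satisfies*
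$$\lambda_{\min}(H_n)\asymp\omega_1(r_n),\qquad\lambda_{\max}(H_n)\asymp\omega_2(r_n).$$
3. *Among sequences in $\mathcal S_n$ with $\operatorname{tr}H_n=O(n^{-1/3})$, the best rate is $M_{p_0}(n^{-1/3})$, and $n^{-1/3}I$ attains it. This is therefore also the best rate under Assumption H of Doss and Weng.*

The rate (2) can be attained without knowing the singularities. In the spirit of the double kernel method (Devroye, 1989), we compare the candidates with a fourth-order pilot.

1. Put $H_0=n^{-1/5}I$ and $\tilde f=(4\hat f_{H_0}-\hat f_{4H_0})/3$.
2. Let $\tilde{\mathcal L}=\{\tilde f\ge c\}$ for LS estimation, and $\tilde{\mathcal L}=\{\tilde f\ge c_\tau(\tilde f)\}$ for HDR estimation.
3. Write $\hat{\mathcal L}_H$ for the plug-in set at bandwidth $H$. Choose $\hat H$ to minimize $\lambda(\hat{\mathcal L}_H\Delta\tilde{\mathcal L})$ over the finitely many $H\in\mathcal S_n$ with entries in $n^{-3}\mathbb Z$.

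**Corollary 3.1.** *Under the assumptions of Theorem 3.1, $\mathbb E\,e(\hat H)\asymp r_n$.*

**Remark 3.1.** Theorems 2.1 and 3.1 concern nonnegative kernels at a fixed smooth density. At such a density the signed-kernel pilot itself converges faster than $r_n$. Neither fact conflicts with Theorem 2.2, where only two derivatives are controlled uniformly.

## 4 Examples

### 4.1 One double point, and normal mixtures

Let $f_0(x)=g(x_1)\phi(x_2)$, where $\phi$ is the standard normal density and $g$ is a positive smooth density with bounded derivatives through order four. Take $c=g(x_0)\phi(0)$. Suppose that $x_0$ is the only critical point of $g$ at its level, that it is not a local maximum, and that $g-g(x_0)$ vanishes there to exact order $q$.

The equations
$$y_2^q=\phi(0)\{g(x_1)-g(x_0)\},\qquad y_1^2=g(x_1)\{\phi(0)-\phi(x_2)\}$$
have smooth solutions that form a chart at $(x_0,0)$, and in this chart $f_0-c=y_2^q-y_1^2$. Thus $p_0=2q/(q+2)$. On the line $\{y_1=0\}=\{x_2=0\}$,
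$$b_H\propto H_{11}g''(x_1)-H_{22}g(x_1).\tag{3}$$

Suppose $q\ge3$. Then (3) equals $-H_{22}g(x_0)+O(|y_2|^{q-2})$, and $q-2>q/2-1$. So all the HDR forms vanish, and $p_1,p_2$ take their defaults. The only nonzero LS form is a multiple of $H_{22}$, so for LS estimation $p_1=p_0$ and $p_2$ takes its default.

Assumption L holds here. By continuity at $(x_0,0)$, a violating matrix would have $A_{22}=0$, and hence $A_{12}=0$. Then $A_{11}=0$, because $g''\ne0$ in a punctured neighborhood of $x_0$.

Now take $g(x)\propto e^{-x^2/2}\cosh(\mu x+\theta)$ with $\mu>1$, so that $f_0$ is a mixture of two normals. Then $(\log g)'=-x+\mu\tanh(\mu x+\theta)$ has at most three zeros, counted with multiplicity.

*A shoulder.* Let $x_0=(\mu^2-1)^{1/2}$ and $\theta=\operatorname{arcosh}\mu-\mu x_0$. The first three derivatives of $\log g$ at $x_0$ are $0,0,-2x_0$, so $q=3$. The only other critical point is the mode.

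*A saddle.* Let $\theta=0$ and $x_0=0$, so $q=2$. The Hessian is indefinite, so the single LS form vanishes at some positive definite matrix. Both $p_1$ and $p_2$ take their defaults in both problems.

To check Assumption L for the saddle, take $x>0$ with $g(x)=g(0)$. Then
$$\frac{g''(x)-g''(0)}{g(0)}=x^2-2\mu x\tanh\mu x=2\log\cosh\mu x-2\mu x\tanh\mu x<0 .$$
Hence (3) vanishes at both $0$ and $x$ only if $H_{11}=H_{22}=0$.

Theorem 3.1 now gives the following exact orders.

| Singularity | Best under Assumption H | Best LS risk in $\mathcal S_n$ | Best HDR risk in $\mathcal S_n$ |
|---|---|---|---|
| Mixture saddle | $n^{-1/3}\log n$ | $n^{-1/3}(\log n)^{2/3}$ | $n^{-1/3}(\log n)^{2/3}$ |
| Mixture shoulder | $n^{-5/18}$ | $n^{-2/7}$ | $n^{-5/17}$ |
| Product density, $q\ge3$ | $n^{-(q+2)/(6q)}$ | $n^{-2(q+2)/(11q+2)}$ | $n^{-(q+2)/(5q+2)}$ |

At the shoulder, every rate-optimal LS bandwidth sequence has eigenvalues of orders $n^{-12/35}$ and $n^{-2/7}$.

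### 4.2 Equal margins and different rates

Any finite list of double point germs can be realized on one contour, up to a common constant factor. To do so, cut off densities from Section 4.1 below half the level and compose them with diffeomorphisms. Then add suitably scaled copies with disjoint supports.

Suppose that the only singularity has the local form
$$f_0-c\propto x_2^6-x_1^2(1+\theta x_2).$$
This is a double point of order six, so $p_0=3/2$ for every $\theta$. On $x_1=0$,
$$b_H\propto-2H_{11}(1+\theta x_2)+30H_{22}x_2^4 .$$
For $\theta=0$ all the HDR forms vanish, and the optimal HDR rate is $n^{-1/4}$. For $\theta\neq0$ the coefficient of $x_2$ gives $p_1=5/4$, while $p_2$ takes its default. The optimal HDR rate is then $n^{-8/33}$.

Next let $f_0$ be any planar Morse density satisfying Assumption D1, with saddles $z_1,\dots,z_J$ on $\beta$ and $J\geq1$. Let $k$ be the largest rank of a positive semidefinite $A$ for which $\operatorname{tr}\{A\nabla^2f_0(z_j)\}$ does not depend on $j$. By (2), the optimal HDR rate is
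$$n^{-1/3}(\log n)^{1-k/6}.$$
All three powers $2/3$, $5/6$ and $1$ occur:

- a single saddle gives $k=2$;
- two saddles with Hessians $\operatorname{diag}(1,-1)$ and $\operatorname{diag}(2,-1)$ give $k=1$;
- two saddles with Hessians $\operatorname{diag}(1,-2)$ and $\operatorname{diag}(2,-1)$ give $k=0$.

## 5 Discussion

At the singular levels considered here, the rate of Doss and Weng is lost. The size and shape of bandwidth that their theory prescribes can also fail to be optimal. We have found the replacement rates, but not their leading constants. Three further questions remain.

(A) *Higher dimensions.* Theorem 2.1 holds for every $d$, but we have minimized (1) explicitly only for $d=2$. For $d\ge3$ the intermediate eigenvalues of $H$ must be controlled too. We expect the fractional error bounds of Sturm (2000) for linear matrix inequalities to enter.

(B) *Other singularities.* Assumption D2 excludes degenerate extrema in the plane, where the sign of the bias matters. It excludes $\gamma_j\le1/2$, where the $O(h^4)$ part of the bias need not be negligible. It also excludes the planar monkey saddle, where our concentration argument does not apply.

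(C) *Nearly critical levels.* Our level is fixed. It would be useful to describe the transition between (2) and the regular rate as the level approaches a critical value with $n$.

## Appendix A: Proof of main results

### A.1 Proof of Theorem 2.1

Write $\tilde b=\mathbb E\hat f_H-f_0$, $\xi=\hat f_H-\mathbb E\hat f_H$ and $T_n=n^{-\alpha/2}$. Since $K$ is even, Taylor's theorem gives
$$\|\tilde b-b_H\|_\infty\lesssim h^4,\qquad\|\tilde b\|_\infty\lesssim h^2 .\tag{4}$$
For $H\in\mathcal S_n$ we have $\lambda_{\min}(H)\ge|H|\ge n^{-2}$ and $|H|^{1/2}\le h^d\le n^{-\alpha}$. Hence, for $|t|\le T_n$,
$$n^{(\alpha-1)/2}\le\sigma\le r(H,t)\lesssim n^{-\alpha/4}.\tag{5}$$

On $\{n^{-2}I\preceq H\preceq I\}$, the quantities $\hat f_H(x)$, $\mathbb E\hat f_H(x)$ and $\sigma$ are Lipschitz in $(H,x)$. Their Lipschitz constants are polynomial in $n$, whatever the sample. This lets us use nets of polynomial size.

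**Lemma A.1.** *Uniformly in $H\in\mathcal S_n$ and $x$, we have $P(|\xi(x)|\ge k\sigma)\lesssim e^{-k}$ for $k\ge0$. If $|f_0(x)-c|\le2T_n$, then $P(\xi(x)\ge2\sigma)\gtrsim1$ and $P(\xi(x)\le-2\sigma)\gtrsim1$. The event*
$$\Omega_n=\Big\{\|\xi\|_\infty\le\sigma\log n\ \text{ and }\ \Big|\int_{\mathcal L}\xi\Big|\le n^{-1/2}\log n\ \text{ for all }H\in\mathcal S_n\Big\}$$
*holds with overwhelming probability.*

We first study the estimator at an arbitrary level $c+t$. Put
$$A_+(t)=\{f_0<c,\ \hat f_H\ge c+t\},\qquad A_-(t)=\{f_0\ge c,\ \hat f_H<c+t\},$$
and let $\ell_\pm(H,t)=\lambda\{A_\pm(t)\}$ and $\ell=\ell_++\ell_-$. Every $x\in A_\pm(t)$ satisfies
$$|f_0(x)-c|\le|\tilde b(x)-t|+|\xi(x)|.\tag{6}$$
On $\Omega_n$, for $|t|\le T_n$, both $f_0$ and $\hat f_H$ therefore lie in $[c/2,2c]$ on $A_\pm(t)$. In particular, the loss at level $c+t$ is comparable to $\ell(H,t)$.

**Lemma A.2.** *For small $u>0$, $\lambda\{|f_0-c|\le u\}\lesssim M_{p_0}(u)$. For $H\in\mathcal S_n$, $|t|\le T_n$ and $0\le u\le T_n$,*
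$$\lambda\{|f_0-c|\le|\tilde b-t|+u\}\lesssim r(H,t)+M_{p_0}(u).$$

Split (6) according to the integer part $k$ of $|\xi(x)|/\sigma$. Tonelli's theorem and the two lemmas give
$$\mathbb E\{\ell(H,t)\mathbf 1_{\Omega_n}\}\lesssim\sum_{0\le k\le\log n}e^{-k}\big[r(H,t)+M_{p_0}\{(k+1)\sigma\}\big]\lesssim r(H,t).\tag{7}$$

For the lower bound we construct a deterministic set whose points are each misclassified with probability bounded away from zero. It must be spread over many kernel windows.

**Lemma A.3.** *There is $\zeta>0$ with the following property. Let $H\in\mathcal S_n$ and $|t|\le T_n$. Suppose either that $h^2$ is not the largest summand in (1), or that $t=0$ and Assumption L holds. Then there are $\varepsilon\in\{-1,1\}$ and a Borel set*
$$G\subset\{0<\varepsilon(c-f_0)\le\sigma+\varepsilon(\tilde b-t)\}\tag{8}$$
*such that $\lambda(G)\gtrsim r(H,t)$, and $\lambda(G\cap Q)\lesssim n^{-\zeta}r(H,t)$ for every cube $Q$ of side $h$.*

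**Lemma A.4.** *There is $\kappa>0$ with the following property. Fix $H\in\mathcal S_n$, $\varepsilon\in\{-1,1\}$ and a Borel set $G\subset\{|f_0-c|\le2T_n\}$. If $\lambda(G\cap Q)\le m$ for every cube $Q$ of side $h$, then*
$$P\big[\lambda\{x\in G:\varepsilon\xi(x)\ge2\sigma\}<\kappa\lambda(G)\big]\le\exp\{-\kappa\lambda(G)/m\}.$$

Choose a deterministic net of polynomial size in $\mathcal S_n\times[-T_n,T_n]$. Make it so fine that every $(H,t)$ has a net point $(H',t')$ with
$$\|\hat f_H-\hat f_{H'}\|_\infty+|t-t'|+|r(H,t)-r(H',t')|+|\operatorname{tr}(H-H')|\le n^{-1},$$
and with $t'=0$ when $t=0$. By a union bound, with overwhelming probability the exceptional event of Lemma A.4 occurs for none of the sets that Lemma A.3 supplies at net points.

At a net point, (8) and $\varepsilon\xi(x)\ge2\sigma$ imply
$$\varepsilon\{\hat f_{H'}(x)-c-t'\}\ge\sigma>n^{-1}.$$
Such a point $x$ is therefore still misclassified at $(H,t)$. At a net point where Lemma A.3 does not apply, $r\lesssim h^2$. In view of (5), with overwhelming probability,
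$$\ell(H,t)+h^2\gtrsim r(H,t)\quad\text{for all }H\in\mathcal S_n,\ |t|\le T_n.\tag{9}$$
Under Assumption L we also obtain $\ell(H,0)\gtrsim r(H,0)$ for all $H\in\mathcal S_n$.

The loss is at most one, and $P(\Omega_n^c)=o(\sigma)$. Together with (7), this proves both LS statements.

For the HDR problem we need two more facts. The first is a version of Lemma A.1 of Doss and Weng that needs no gradient condition.

**Lemma A.5.** *(i) If $f$ is integrable and $\|f-f_0\|_\infty\le\rho$ with $\rho$ small, then $|c_\tau(f)-c|\lesssim\rho$. (ii) The matrix $-\int_{\mathcal L}\nabla^2f_0$ is positive definite.*

Work on $\Omega_n$, and let $\hat t=c_\tau(\hat f_H)-c$. Part (i) gives $|\hat t|\lesssim n^{-\alpha}\log n$, so $|\hat t|\le T_n$. By Assumption K, the estimated HDR has $\hat f_H$-mass exactly $1-\tau$. Hence
$$\int_{A_+(\hat t)}\hat f_H-\int_{A_-(\hat t)}\hat f_H=V,\qquad V:=\int_{\mathcal L}(f_0-\hat f_H).\tag{10}$$
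By (4), (5) and part (ii), $V$ is the sum of a positive term of order $h^2$ and a term that is uniformly $o(\sigma)$. Therefore
$$h^2\lesssim\ell_+(H,\hat t)+o(\sigma).$$
Insert this in (9), and use $r\ge\sigma$, to obtain $\ell(H,\hat t)\gtrsim r(H,\hat t)$.

We also have $|B_{j,0}-B_{1,0}|\le|B_{j,0}-\hat t|+|B_{1,0}-\hat t|$, and $M_{p_{j,0}}\lesssim M_{p_0}$ on $[0,1]$. Thus $r_{\rm HDR}(H)\lesssim r(H,\hat t)$. This proves the simultaneous lower bound, and with it the lower bound on the risk.

For the upper bound, put $t_0=b_H(z_1)$, so that $|t_0|\le T_n$. If $\hat t\ge t_0$, then $\ell_+(H,\hat t)\le\ell_+(H,t_0)$, and (10) gives $\ell_-(H,\hat t)\lesssim\ell_+(H,\hat t)+|V|$. If $\hat t<t_0$, exchange the two signs. In both cases
$$\ell(H,\hat t)\lesssim\ell(H,t_0)+h^2+\sigma .$$
Now apply (7) at $t_0$. ∎

### A.2 Proof of Corollary 2.1

By Theorem 2.1, it suffices to bound $r=r_{\rm LS}(H)$ or $r=r_{\rm HDR}(H)$ from below. Formula (1) gives $|H|\le r^d$ and $\sigma\lesssim r^{p_0}\{\log(1/r)\}^{-m_0}$. By (5), $\log(1/r)\asymp\log n$. The result follows from $\sigma^4|H|=n^{-2}$. ∎

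### A.3 Proof of Theorem 3.1

Let $r$ be as in Section A.2. Then
$$\sigma\lesssim\omega_0(r),\qquad \operatorname{tr}H\le r,\qquad|\Lambda_{j,a}(H)|\le M_{p_{j,a}}^{-1}(r).$$
We claim that
$$\lambda_{\min}(H)\lesssim\omega_1(r),\qquad\lambda_{\max}(H)\lesssim\omega_2(r).\tag{11}$$
If $p_i$ takes its default, then $\omega_i(r)=r$ and the corresponding bound is immediate.

Otherwise, every form defining $\mathcal N(p_i)$ is $O\{\omega_i(r)\}$ at $H$. Equivalence of norms on the quotient by $\mathcal N(p_i)$ gives, in operator norm,
$$\operatorname{dist}\{H,\mathcal N(p_i)\}\lesssim\omega_i(r).$$
Each matrix in $\mathcal N(p_1)$ has a nonpositive eigenvalue, so $\lambda_{\min}(H)\le\operatorname{dist}\{H,\mathcal N(p_1)\}$. The compact set of positive semidefinite matrices with trace one is disjoint from $\mathcal N(p_2)$, so $\operatorname{tr}H\lesssim\operatorname{dist}\{H,\mathcal N(p_2)\}$. This proves (11).

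Consequently,
$$n^{-2}=\sigma^4\lambda_{\min}(H)\lambda_{\max}(H)\lesssim\omega_0(r)^4\omega_1(r)\omega_2(r).\tag{12}$$
The right side has order $n^{-2}$ at $r=r_n$, so $r\gtrsim r_n$. Part 1 follows from Theorem 2.1.

For part 2, choose a positive definite $A_1$ and a nonzero positive semidefinite $A_2$ such that $A_i$ is annihilated by every form with exponent greater than $p_i$. In a default case, choose $A_i$ to be annihilated by all the forms. These matrices exist by the definition of $p_i$. Put
$$H_n=\omega_1(r_n)A_1+\omega_2(r_n)A_2 .\tag{13}$$
If $\Lambda_{j,a}(A_i)\ne0$, then $p_i$ is not a default and $p_{j,a}\le p_i$, so $M_{p_{j,a}}\{\omega_i(r_n)\}\lesssim r_n$. Also $\operatorname{tr}H_n\lesssim r_n$ and $|H_n|\gtrsim\omega_1(r_n)\omega_2(r_n)$, whence $\sigma\lesssim\omega_0(r_n)$.

Every summand of the risk formula is thus $O(r_n)$. Since $4p_0+p_1+p_2<12$, we have $r_n=o(n^{-1/6})$, and so $H_n\in\mathcal S_n$. Theorem 2.1 shows that the risk is $O(r_n)$.

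Conversely, a sequence with risk $O(r_n)$ has $r\asymp r_n$. The two sides of (12) then have the same order. Each bound in (11) must therefore be attained up to a constant.

For part 3, $\operatorname{tr}H\lesssim n^{-1/3}$ implies $\sigma\gtrsim n^{-1/3}$, and hence $r\gtrsim M_{p_0}(n^{-1/3})$. At $H=n^{-1/3}I$, every summand is $O\{M_{p_0}(n^{-1/3})\}$. ∎

### A.4 Proof of Corollary 3.1

Both $H_0$ and $4H_0$ belong to $\mathcal S_n$, and their leading biases cancel in $\tilde f$. On $\Omega_n$, (4) gives $\|\tilde f-f_0\|_\infty\lesssim n^{-2/5}\log n$. By Lemmas A.5(i) and A.2,
$$\lambda(\tilde{\mathcal L}\Delta\mathcal L)\lesssim M_{p_0}(n^{-2/5}\log n)=o(r_n).$$
The last step uses $5p_0<4p_0+2\le4p_0+p_1+p_2$.

Round the entries of (13) to multiples of $n^{-3}$, and call the result $H_n^*$. The eigenvalues of (13) are $\gtrsim r_n^2\ge n^{-2/3}$, so rounding changes $\sigma$ by a factor $1+o(1)$. It changes each of the other summands of the risk formula by $O(n^{-3/2})$. Thus $H_n^*\in\mathcal S_n$ has risk $O(r_n)$.

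By the definition of $\hat H$ and the triangle inequality,
$$\lambda(\hat{\mathcal L}_{\hat H}\Delta\mathcal L)\le\lambda(\hat{\mathcal L}_{H_n^*}\Delta\mathcal L)+2\lambda(\tilde{\mathcal L}\Delta\mathcal L).$$
On $\Omega_n$ this gives $e(\hat H)\lesssim e(H_n^*)+r_n$. Taking expectations proves the upper bound. The lower bound is part 1 of Theorem 3.1. ∎

### A.5 Proof of Theorem 2.2

We use Assouad's method (see Tsybakov, 2009). Ohn (2026) keeps the HDR level fixed across hypotheses by exchanging density values between bumps. Here volume-preserving flows serve the same purpose.

Choose a maximal set of points $x_i\in\beta\cap\{\|\nabla f_0\|\ge C_0\eta\}$ with pairwise distances greater than $2\eta$. Write $\nabla f_0(x_i)=g_iv_i$ with $g_i>0$ and $\|v_i\|=1$. For large $C_0$,
$$\|\nabla f_0-g_iv_i\|\le g_i/10\quad\text{on }B(x_i,2\eta).$$
In this ball $\beta$ is a graph over a subset of $v_i^\perp$ with bounded slope. By maximality, the integral in the theorem is therefore $\lesssim\sum_i\eta^{d-1}/g_i$.

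Let $\psi$ be smooth, compactly supported in the open unit ball, and equal to the second coordinate on $B(0,1/2)$. The field $(\partial_2\psi,-\partial_1\psi,0,\dots,0)$ is divergence free, so its flow preserves volume.

Take this flow at time $s_i=\kappa\eta/g_i$, where $\kappa$ is a small constant. Conjugate it by a similarity that maps the unit ball to $B(x_i,\eta)$ and the first coordinate direction to $v_i$. The resulting diffeomorphism $\Theta_i$ satisfies
$$\|\partial^a(\Theta_i-\mathrm{id})\|_\infty\lesssim s_i\eta^{1-|a|},\qquad|a|\le2.$$
Since $\|\nabla f_0\|\le2g_i$ on the ball, the chain rule gives
$$\|f_0\circ\Theta_i-f_0\|_\infty\lesssim\kappa\eta^2,\qquad\max_{|a|\le2}\|\partial^a(f_0\circ\Theta_i-f_0)\|_\infty\lesssim\kappa .$$

For a binary vector $\vartheta$, let $f^\vartheta=f_0\circ\Theta_i$ on $B(x_i,\eta)$ when $\vartheta_i=1$, and let $f^\vartheta=f_0$ elsewhere. For small $\kappa$, all these densities belong to $\mathcal F_\delta$. They exceed $c/2$ on the balls. Changing one coordinate of $\vartheta$ gives chi-squared divergence $O(\kappa^2\eta^{d+4})=O(\kappa^2/n)$. For small $\kappa$, the two sample laws are thus within total variation distance $1/2$.

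On $B(x_i,\eta/4)$, the map $\Theta_i$ is translation by $s_i\eta v_i$. Consider a line parallel to $v_i$ within distance $\eta/8$ of $x_i$. It crosses $\beta$ within $\eta/72$ of the hyperplane $x_i+v_i^\perp$. On this line, the level sets for $\vartheta_i=0$ and $\vartheta_i=1$ differ in a segment of length $s_i\eta$. They therefore differ inside $B(x_i,\eta)$ in volume $\gtrsim s_i\eta^d$.

For any estimated set, the losses within this ball under two such neighboring hypotheses sum to $\gtrsim s_i\eta^d$. By the total variation bound, so do the two expected losses. Averaging over $\vartheta$ and summing over the disjoint balls gives the lower bound $\sum_is_i\eta^d\asymp\eta^2\sum_i\eta^{d-1}/g_i$. This proves the first assertion.

At a planar double point, $\|\nabla f_0\|\asymp y_2^{q/2}$ along the branch $y_1=y_2^{q/2}$, $y_2>0$. For suitable constants $C,\kappa'$, the lower bound is then at least a multiple of
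$$\eta^2\int_{C\eta^{2/q}}^{\kappa'}y^{-q/2}\,dy\asymp M_{p_0}(\eta^2).$$

Conversely, take $H=\eta^2I$. The mean squared error of $\hat f_H(x)$ is $O(\eta^4)$, uniformly in $x$ and in $f\in\mathcal F_\delta$. By Markov's inequality, the risk of $\{\hat f_H\ge c\}$ is at most a multiple of
$$\int f\min\{1,\eta^4/(f-c)^2\}.$$
This integral has the same value for all $f\in\mathcal F_\delta$. By Lemma A.2, it is
$$\lesssim\eta^4+\sum_{k\ge0}4^{-k}M_{p_0}(2^k\eta^2)\lesssim M_{p_0}(\eta^2).\qquad∎$$

## Appendix B: Proof of intermediate results

**Proof of Lemma A.1.** The variable $\xi(x)$ is a sum of independent centered terms, each bounded by $C\sigma^2$. Its variance is
$$\sigma^2\Big\{f_0(x)\int K^2+O(h)\Big\}.$$
Bernstein's inequality gives
$$P(|\xi(x)|\ge k\sigma)\le2\exp\big[-k^2/\{C(1+k\sigma)\}\big],\tag{14}$$
which implies the first assertion because $\sigma\to0$ uniformly. If $|f_0(x)-c|\le2T_n$, the Berry–Esseen theorem shows that $\xi(x)/\sigma$ is uniformly asymptotically $N(0,c\int K^2)$. This gives the second assertion.

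For the supremum bound, partition $\mathbb R^d$ into unit cubes. Let $\pi_Q$ be the probability of the $1$-neighborhood of the cube $Q$, so that $\sum_Q\pi_Q\lesssim1$.

There are $O(n^2)$ cubes with $\pi_Q\ge n^{-2}$. On these, apply (14) with $k=\frac12\log n$ over a polynomial net in $(H,x)$.

For the remaining cubes, put $N=\lceil\log n\rceil$. The probability that one of their neighborhoods contains at least $N$ observations is at most $\sum(n\pi_Q)^N\lesssim n^{2-N}$. Outside this event, both $\hat f_H$ and $\mathbb E\hat f_H$ are $O(\sigma^2\log n)$ on those cubes, for every $H\in\mathcal S_n$.

Finally, $\int_{\mathcal L}\hat f_H$ is an average of independent variables in $[0,1]$. Hoeffding's inequality and a polynomial net in $H$ give the bound on $\int_{\mathcal L}\xi$. ∎

For the next two proofs, fix a chart and drop the index $j$. Near zero the chart changes volumes and distances by bounded factors. Define
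$$D_sy=(s^{w_1}y_1,\dots,s^{w_d}y_d),\qquad\varrho(y)=\max_i|y_i|^{1/w_i}.$$
The dilation $D_s$ multiplies $P$ and $\varrho$ by $s$, and volume by $s^\gamma$. Also $|y^a|\le\varrho(y)^{a\cdot w}$.

Expand $b_H\circ\varphi$ to an order $N$ with $N\min_iw_i>1$, and use (4). For some $\epsilon_0>0$, we obtain near zero
$$(\tilde b-t)\circ\varphi=g+O\big(h^2\varrho^{1-\gamma+\epsilon_0}+h^4\big),\tag{15}$$
where $g(y)=\sum_{a\in\mathcal A}g_ay^a$ and $g_a=B_a(H)-t\mathbf 1_{\{a=0\}}$.

**Proof of Lemma A.2.** On the compact shell $\{1/2\le\varrho\le1\}$ we have $\nabla P\ne0$. The part of the shell where $|P|\le v$ therefore has volume $\lesssim\min(1,v)$. By dilation, for $\theta\ge0$ and $0<v\le1$,
$$\lambda\{\varrho\le1,\ |P|\le v\varrho^\theta\}\lesssim\sum_{s=1,\frac12,\frac14,\dots}\min(s^\gamma,vs^{\theta+\gamma-1})\lesssim
\begin{cases}M_{(1-\theta)/\gamma}(v),&\theta\le1-\gamma,\\ v,&\theta>1-\gamma.\end{cases}$$
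In the first case, split the sum at $s=v^{1/(1-\theta)}$. Taking $\theta=0$ and using Assumption D2(1) proves the first assertion.

For the second, (15) bounds $|\tilde b-t|+u$ in the chart by a fixed number of terms of the form $v\varrho^\theta$. If $|P|$ is at most their sum, it is at most a constant multiple of one of them. The volume in this chart is therefore at most a multiple of
$$\sum_{a\in\mathcal A}M_{p_a}(|g_a|)+h^2+M_{1/\gamma}(h^4)+M_{1/\gamma}(u).$$
Here $M_{1/\gamma}(h^4)\lesssim h^2$, because $\gamma>1/2$. Outside the charts, Assumption D2(1) gives volume $O(h^2+|t|+u)$. Finally, $|t|\le|B_{1,0}(H)-t|+O(h^2)\lesssim r(H,t)$. ∎

**Proof of Lemma A.3.** Write $r=r(H,t)$.

*A building block.* By Assumption D2(3), finitely many evaluations at points of $\{P=0\}\setminus\{0\}$ determine a polynomial in the span of $\{y^a:a\in\mathcal A\}$. The maximum of their absolute values is a norm equivalent to the largest absolute coefficient. We can thus choose small closed balls $U_1,\dots,U_N$ about those points, avoiding zero, with two properties:

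- on each ball, some partial derivative of $P$ is bounded away from zero;
- for each polynomial $g$ in the span, there are a ball $U_k$ and a sign $\varepsilon$ with $\varepsilon g\gtrsim\max_a|g_a|$ throughout $U_k$.

Apply the second property to $g\circ D_s$, with $g$ from (15). This gives $k$ and $\varepsilon$, depending on $s$, such that
$$\varepsilon g\gtrsim\|g\|_s:=\max_a|g_a|s^{a\cdot w}\quad\text{on }D_sU_k .$$
For $0<u\le s$, put
$$G(s,u)=\{y\in D_sU_k:\ 0<-\varepsilon P(y)\le u\}.$$
The center of $U_k$ is a regular zero of $P$, so $\lambda\{G(s,u)\}\asymp s^{\gamma-1}u$.

On $D_sU_k$ we have $\varrho\asymp s$. Since $h^2\le r$, (15) shows that $\varphi\{G(s,u)\}$ satisfies (8) whenever $s\to0$ and
$$u\le\kappa_0(\sigma+\|g\|_s),\qquad rs^{1-\gamma+\epsilon_0}+r^2=o(u),\tag{16}$$
where $\kappa_0\in(0,1)$ is a small constant.

Suppose now that $h^2$ is not the largest summand in (1). The largest is then $M_p(v)\asymp r$, of one of two kinds. Either $v=|g_a|$ in some chart, and we set $\theta=a\cdot w$. Or $v=\sigma$, and we use the first chart and set $\theta=0$. In both cases
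$$p=(1-\theta)/\gamma,\qquad\sigma+\|g\|_s\ge vs^\theta .$$

*Case 1: $p>1$.* Take $s=v^{1/(1-\theta)}$ and $u=\kappa_0s$. Then $s^\gamma\asymp r$ and $vs^\theta=s$. The error term in (16) is $O(s^{1+\epsilon_0}+s^{2\gamma})=o(s)$. So $G=\varphi\{G(s,u)\}$ satisfies (8) and has volume of order $r$.

The set $D_sU_k$ lies in a box with sides $O(s^{w_i})$. Put $w_*=\min_iw_i$. A set of diameter $O(h)$ meets this box in volume
$$\lesssim hs^{\gamma-w_*}\lesssim r\cdot r^{1/2-w_*/\gamma}.$$
Since $p>1$ forces $\gamma<1$, Assumption D2(2) gives $1/2-w_*/\gamma>0$. The bound for cubes follows from (5).

*Case 2: $p=1$.* Here $\theta=1-\gamma$, and $v\asymp r/\log n$ by (5). Let $s$ run through a geometric progression in $[n^{-\alpha/8},n^{-\alpha/16}]$. Fix its ratio small enough that the sets $D_s(\bigcup_kU_k)$ are disjoint. The number of terms is of order $\log n$.

For a small constant $\kappa_1$, put
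$$u_s=\kappa_1rs^{1-\gamma}/\log n .$$
Then $u_s\le s$ by (5). Condition (16) holds uniformly in $s$, because $s^{\epsilon_0}\log n\to0$ and $rn^{\alpha/8}\log n\to0$. Each $G(s,u_s)$ has volume of order $r/\log n$. At least half of these sets have the same sign $\varepsilon$. Let $G$ be the image under $\varphi$ of their union, so that $\lambda(G)\asymp r$.

On the convex set $D_sU_k$, some $\partial_iP$ has constant sign and absolute value $\gtrsim s^{1-w_i}\ge s$. By Fubini's theorem, a set of diameter $O(h)$ meets $G(s,u_s)$ in volume $\lesssim h^{d-1}u_s/s$. Summing over $s$ gives
$$\lambda(G\cap Q)\lesssim hrn^{\alpha/8}\le rn^{-3\alpha/8}.$$

*Case 3: $h^2$ is the largest summand, $t=0$, and Assumption L holds.* Now $r\asymp h^2$. The positive semidefinite matrices with trace one form a compact set. Assumption L therefore gives finitely many balls centered at regular points of $\beta$ with two properties. On each ball, some partial derivative of $f_0$ is bounded away from zero. For each $H$, there are a ball and a sign with $\varepsilon b_H\gtrsim h^2$ throughout that ball.

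In that ball take $G=\{0<\varepsilon(c-f_0)\le\kappa_2h^2\}$, with $\kappa_2$ small. By (4), this set satisfies (8). Its volume is of order $h^2$, and Fubini's theorem gives $\lambda(G\cap Q)\lesssim h^{d+1}\lesssim n^{-\alpha/2}r$. ∎

**Proof of Lemma A.4.** Partition $\mathbb R^d$ into the cubes $h(k+[0,1)^d)$, $k\in\mathbb Z^d$, and group them by $k$ modulo $4$. Some group contains at least $4^{-d}$ of the volume of $G$. For the finitely many cubes $Q$ in that group that meet $G$, put
$$Y_Q=\lambda\{x\in G\cap Q:\varepsilon\xi(x)\ge2\sigma\},\qquad Y=\sum_QY_Q .$$
Then $0\le Y_Q\le m$, and Lemma A.1 gives $\mathbb EY\gtrsim\lambda(G)$.

The variable $Y_Q$ depends only on the observations within distance $h$ of $Q$, and these neighborhoods are disjoint. Let $N_Q$ be the number of observations in the neighborhood of $Q$. Given these counts, the configurations in the neighborhoods are independent, and each consists of i.i.d. points from the corresponding conditional law.

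Since $K\ge0$, adding a point to a configuration cannot decrease $Y_Q$ if $\varepsilon=1$, and cannot increase it if $\varepsilon=-1$. The functions $\psi_Q(N_Q)=\mathbb E(e^{-Y_Q/m}\mid N_Q)$ are therefore all monotone in the same direction.

Multinomial vectors are negatively associated (Joag-Dev and Proschan, 1983). In particular, $\mathbb E\prod\psi_Q(N_Q)\le\prod\mathbb E\psi_Q(N_Q)$ for nonnegative functions that are all nondecreasing or all nonincreasing. Since $e^{-x}\le1-x/2$ on $[0,1]$,
$$\mathbb Ee^{-Y/m}\le\prod_Q\mathbb Ee^{-Y_Q/m}\le\exp\{-\mathbb EY/(2m)\}.$$
Markov's inequality gives $P(Y\le\mathbb EY/4)\le\exp\{-\mathbb EY/(4m)\}$. ∎

**Proof of Lemma A.5.** (i) The density $f_0$ is Lipschitz, exceeds $c$ on a closed ball, and vanishes at infinity. Integrating along parallel lines through that ball shows that $\{c<f_0<c+u\}$ and $\{c-u<f_0<c\}$ each have volume $\gtrsim u$ for small $u$.

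Let $\Psi(y)=\int_{\{f\ge y\}}f$, which is nonincreasing in $y>0$. There are constants $\kappa,C>0$ such that, for small $u$ and $\rho$,
$$\Psi(c+u+\rho)\le\int_{\{f_0\ge c+u\}}(f_0+\rho)\le1-\tau-\kappa u+C\rho,$$
$$\Psi(c-u-\rho)\ge\int_{\{f_0\ge c-u\}}(f_0-\rho)\ge1-\tau+\kappa u-C\rho .$$
Take $u=2C\rho/\kappa$.

(ii) By Lemma A.2, $\lambda(\beta)=0$. Fix a unit vector $v$. On each line parallel to $v$, the set $\{f_0>c\}$ is a countable union of bounded open intervals. The integral of $-\partial_v^2f_0$ over such an interval equals the sum of $|\partial_vf_0|$ at its two endpoints. By Fubini's theorem, $-\int_{\mathcal L}\partial_v^2f_0\ge0$. By the implicit function theorem, the inequality is strict if $\partial_vf_0\ne0$ somewhere on $\beta$.

Suppose instead that $\partial_vf_0=0$ throughout $\beta$. Then every line parallel to $v$ that meets $\{f_0>c\}$ contains a segment of length $\gtrsim u^{1/2}$ on which $|f_0-c|\le u$. Hence $\lambda\{|f_0-c|\le u\}\gtrsim u^{1/2}$. This contradicts Lemma A.2, because $p_0<2$. ∎

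## References

Arnold, V. I., Gusein-Zade, S. M. and Varchenko, A. N. (1985). *Singularities of Differentiable Maps*, Vol. I. Birkhäuser.

Cadre, B. (2006). Kernel estimation of density level sets. *J. Multivariate Anal.* 97, 999–1023.

Chen, Y.-C. (2019). Generalized cluster trees and singular measures. *Ann. Statist.* 47, 2174–2203.

Devroye, L. (1989). The double kernel method in density estimation. *Ann. Inst. H. Poincaré Probab. Statist.* 25, 533–580.

Doss, C. R. and Weng, G. (2018). Bandwidth selection for kernel density estimators of multivariate level sets and highest density regions. *Electron. J. Stat.* 12, 4313–4376. arXiv:1806.00731.

Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables with applications. *Ann. Statist.* 11, 286–295.

Mason, D. M. and Polonik, W. (2009). Asymptotic normality of plug-in level set estimates. *Ann. Appl. Probab.* 19, 1108–1142.

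Ohn, I. (2026). Coverage and shape of conformal highest-density sets: A minimax theory. arXiv:2611.11909.

Polonik, W. (1995). Measuring mass concentrations and estimating density contour clusters: an excess mass approach. *Ann. Statist.* 23, 855–881.

Qiao, W. (2020). Asymptotics and optimal bandwidth for nonparametric estimation of density level sets. *Electron. J. Stat.* 14, 302–344.

Rigollet, P. and Vert, R. (2009). Optimal rates for plug-in estimators of density level sets. *Bernoulli* 15, 1154–1178.

Samworth, R. J. and Wand, M. P. (2010). Asymptotics and optimal bandwidth selection for highest density region estimation. *Ann. Statist.* 38, 1767–1792.

Sturm, J. F. (2000). Error bounds for linear matrix inequalities. *SIAM J. Optim.* 10, 1228–1248.

Terrell, G. R. and Scott, D. W. (1992). Variable kernel density estimation. *Ann. Statist.* 20, 1236–1265.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.
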